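# Random Clocks Versus Event Triggers in Distributed Bandit Convex Optimization with Time-Varying Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An event trigger decides from the data when an agent should broadcast. This paper asks whether consulting the data is necessary in distributed convex optimization with two-point bandit feedback and time-varying constraints. For regret against an oblivious adversary, it is not. With $K$ broadcasts per agent in $T$ iterations, a periodic schedule with one random offset gives every agent regret $\tilde{\mathcal O}(\sqrt T+T/K)$. No triggering rule does better, and every deterministic algorithm has an agent with regret $\Omega(T/\sqrt K)$, even with full information. More generally, we determine the minimax regret and constraint violation of every stationary, data-independent communication pattern with light-tailed delays. Violation is governed by the median delay, and regret by the probability of unusually fast deliveries. For independent random broadcasts on a graph of diameter $h$, the minimax regret is $\tilde\Theta(\sqrt T+T/K^{h/(2h-1)})$. These rates are tight up to logarithms for a fixed dimension and number of agents.

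## I. INTRODUCTION

In bandit convex optimization, a learner repeatedly chooses a decision and then sees only a few values of an unknown convex loss. Two values per iteration suffice for $\mathcal O(\sqrt T)$ regret [2]. When inequality constraints are also revealed after each decision, the learner must control their cumulative violation as well. The authors of [3] treat this problem over a network. With gradient feedback, regret and violation of order $\sqrt T$, up to logarithms, are obtained for one learner in [4], and for agents that communicate at every iteration in [5].

Event-triggered communication is introduced into distributed online optimization in [6], [7]. The authors of [1] combine it with two-point feedback and time-varying constraints. They obtain $\mathcal O(\sqrt T)$ static network regret and $\mathcal O(T^{3/4})$ violation, and they count the broadcasts by simulation. Their broadcast times have two properties at once. They depend on the data, and they are random, because the triggering test is applied to a step along a random direction. *Which of these two properties saves communication?*

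Existing results point to the first. The authors of [8] prove an $\Omega(T/\sqrt K)$ regret bound for $K$ communication rounds. Their construction aligns the losses with those rounds, so it needs them to be known in advance. A single learner with full information and $K$ switches can reach regret $\tilde{\mathcal O}(\sqrt T+T/K)$ [10], [11], but its switching times depend on the losses, and an adaptive adversary forces $T/\sqrt K$ [12]. On random graphs, the bounds in [13], [14] multiply $\sqrt T$ by a negative power of the activation probability.

The closest earlier idea appears in [9], for experts. There, randomly chosen blocks of frequent communication earn negative regret that pays for the other blocks. The resulting communication remains linear in $T$.

This paper shows that the second property is the one that matters for regret. It makes three contributions.

- For any stationary pattern of deliveries that is independent of the data, we give an algorithm with two-point feedback and bound its regret and violation in terms of the delay distribution (Theorem 1). Both bounds are tight when the delays have light tails (Theorem 2). The comparator may change a prescribed number of times.
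- A randomly shifted periodic schedule attains the best regret of any event-triggered algorithm with the same budget (Corollary 1 and Theorem 3). With $\sqrt T$ broadcasts it has $\tilde{\mathcal O}(\sqrt T)$ regret and violation, whereas deterministic algorithms have regret $\Omega(T^{3/4})$.
- For independent broadcasts or independent link failures, the minimax exponent depends on the diameter of the graph (Corollary 2).

TABLE I. Static regret with $K$ broadcasts per agent. The first row concerns the network average and the others the worst agent.

| Reference | Broadcast times | Feedback | Regret | Violation |
|---|---|---|---|---|
| [1] | Triggered, number not bounded | Two-point | $\mathcal O(\sqrt T)$ | $\mathcal O(T^{3/4})$ |
| [8] | Known in advance | Full | $\Omega(T/\sqrt K)$ | – |
| Theorem 3 | Any trigger, deterministic algorithm | Full | $\Omega(T/\sqrt K)$ | – |
| Theorem 3 | Any trigger, randomized algorithm | Full | $\Omega(\sqrt T+T/K)$ | – |
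| Corollary 1 | Periodic, random offset | Two-point | $\tilde\Theta(\sqrt T+T/K)$ | $\tilde\Theta(T/K)$ |
| Corollary 2 | Independent coins | Two-point | $\tilde\Theta(\sqrt T+T/K^{h/(2h-1)})$ | $\tilde\Theta(T/K)$ |

Section II states the problem, Section III gives the algorithm and the results, Section IV works through an example, and Section V concludes. The Appendix contains the proofs.

**Notations:** $[n]=\{1,\dots,n\}$, $\mathbb B^p$ is the Euclidean unit ball, and $[\cdot]_+$ is the componentwise positive part. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|x\|_\Sigma^2=x^\top\Sigma x$. Except in Theorem 1, asymptotic notation hides factors depending only on $n$ and $p$. A tilde also hides powers of $\log T$.

## II. PROBLEM FORMULATION AND MOTIVATION

There are $n\ge2$ agents and $T\ge3$ iterations. At iteration $t$, agent $i$ selects a decision $x_{i,t}\in\mathbb X\subset\mathbb R^p$ and one further point of $\mathbb X$. It observes its local loss $f_{i,t}$ and its clipped local constraint $[g_{i,t}]_+$ at both points. Messages are then sent, and $(j,i)\in\mathcal E_t$ means that a message from $j$ reaches $i$.

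Let $f_t=\frac1n\sum_jf_{j,t}$, and let $g_t$ stack the vectors $g_{j,t}$. The regret and cumulative constraint violation of agent $i$ are

$$\mathrm{Reg}_i=\sum_{t=1}^T\big(f_t(x_{i,t})-f_t(y_t)\big),\qquad \mathrm{CCV}_i=\sum_{t=1}^T\|[g_t(x_{i,t})]_+\|.\tag{1}$$

Their averages over $i$ are the network metrics of [1]. Fix a known $S\in[T]$. A comparator sequence $(y_t)$ in $\mathbb X$ is *admissible* if $g_t(y_t)\le0$ for all $t$ and it changes value at most $S-1$ times. Static regret is the case $S=1$.

**Assumption 1.** The set $\mathbb X$ is convex and compact, with nonempty interior and diameter $1$. The functions $f_{i,t}$ and $g_{i,t}$ are $1$-Lipschitz, have convex components, and are fixed before any randomness is drawn. An admissible sequence exists.

The unit constants are a normalization. Each $c_{i,t}=\|[g_{i,t}]_+\|$ is convex and $1$-Lipschitz, with values in $[0,1]$. With $c_t=\frac1n\sum_jc_{j,t}$, we have $\|[g_t]_+\|\le nc_t$.

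Set $I_{ji}(s,t)=1$ if $j=i$, or if some path from $j$ to $i$ uses edges of $\mathcal E_{t_1},\dots,\mathcal E_{t_r}$ in turn, with $s\le t_1<\dots<t_r<t$. Otherwise set $I_{ji}(s,t)=0$. This indicates whether an observation of $j$ at iteration $s$ can affect $x_{i,t}$.

**Assumption 2.** The pattern $\{\mathcal E_t\}$ is random and independent of the functions and of the agents' other random draws. The probabilities $\pi_{ji}(k)=\Pr(I_{ji}(s,s+k)=1)$ are known and do not depend on $s$.

The graphs at different iterations may be strongly dependent. Put $\pi(k)=\min_{j\ne i}\pi_{ji}(k)$, so that $\pi(0)=0$. The *median delay* $D_0$ is the least $k$ with $\pi(k)\ge1/2$. Let $D$ be an integer with $\pi(D)\ge1-(nT)^{-2}$. With $T_S=\lfloor T/S\rfloor$ and $k/0=\infty$, define

$$\Lambda=\max_{1\le k\le\min\{D_0,T_S\}}\ \min\Big\{\sqrt{kT_S},\ \frac{k}{\pi(k-1)}\Big\}.\tag{2}$$

The two extreme values of $k$ give $\Lambda\ge\sqrt{T_S}$ and $\Lambda\ge\min\{D_0,T_S\}$.

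To motivate (2), suppose that one agent receives $m$ runs of $k$ identical linear losses, each run with a random sign. The best fixed decision gains about $k\sqrt m$. Another agent can learn the current sign in a fraction $\pi(k-1)$ of the runs, and so gains at most about $km\pi(k-1)$. Maximizing the difference over $k$ and $m\le T_S/k$ gives (2). We show that no sequence of convex losses and constraints is substantially harder.

## III. DISTRIBUTED ALGORITHM WITH RANDOM CLOCKS AND TWO-POINT BANDIT FEEDBACK

### A. Algorithm Description

Time is divided into blocks of $D$ iterations, the last possibly shorter. Odd and even blocks are handled separately, as in [15], so the data of block $b$ can travel during block $b+1$. The agents update a common distribution once per block. Within a block, each agent corrects its decision using whatever has arrived early. The parameters $\alpha,\gamma,\kappa,\delta,L$ are specified in (9).

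**Sampling.** In block $b$, the agents share a density $\rho_b$ on $\mathbb X$ with mean $\mu_b$ and covariance $\Sigma_b$. Let $A_b$ be the positive definite matrix from Lemma 1, which satisfies

$$\mathbf E_{y\sim\rho_b}\big[zz^\top/\|z\|\big]=4I,\qquad z=A_b^{-1}(y-\mu_b).\tag{3}$$

We read $z/\|z\|$ as $0$ at $z=0$. At each iteration, each agent independently draws a fair bit $\chi$, a uniform $v\in\mathbb B^p$, and a uniform member $u$ of an orthonormal eigenbasis of $A_b$. For a local function $\varphi$ and $x=\mu_b+A_bv$, define

$$\hat\partial\varphi=2p\chi\,\frac{\varphi(x+\delta A_bu)-\varphi(x)}{\delta\|A_bu\|}\,u,\tag{4}$$

$$\hat s[\varphi](y)=\langle\hat\partial\varphi,y-\mu_b\rangle+\hat r[\varphi](y),\qquad \hat r[\varphi](y)=\frac{z^\top\hat Hz}{\|z\|}-4\operatorname{tr}\hat H,\tag{5}$$

where $\hat H=v(A_b\hat\partial\varphi)^\top$. All of these vanish when $\chi=0$.

**Block update.** Summing over all agents $j$ and the iterations $t$ of block $b$, let

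$$\ell_b=\frac1n\sum_{j,t}\big(\hat s[f_{j,t}]+q_b\,\hat s[c_{j,t}]\big),\qquad \hat V_b=\frac2n\sum_{j,t}\chi_{j,t}\,c_{j,t}(x_{j,t}).\tag{6}$$

The dual variable and the step-size are

$$q_1=q_2=\frac\gamma\alpha,\qquad q_{b+2}=q_b\Big(1+\frac{\gamma\hat V_b}{6\kappa}\Big),\qquad\alpha_b=\frac\gamma{q_b}.\tag{7}$$

Let $\Pi$ be the law of a sequence $(Y_a)$ indexed by the blocks of one parity. Its first term is uniform on $\mathbb X$. Each later term is redrawn uniformly with probability $1/T$, and otherwise repeats its predecessor. Then $\rho_b$ is the density of $Y_b$ under the probability measure proportional to $\exp(-\alpha_b\sum_{a<b}\ell_a(Y_a))\,d\Pi$, where $a$ has the parity of $b$.

**Correction.** Suppose that $\tau$ iterations of the current block precede iteration $t$. Let $G_j(e)$ be the sum of $\hat\partial f_{j,s}$ over the first $e$ iterations of the block. Put

$$\mathcal K=\{L,2L,4L,\dots\}\cap[1,D),\qquad e_k=k\max\{\lfloor\tau/k\rfloor-1,0\},$$

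$$\tilde G_{i,t}=\frac1n\sum_{j=1}^n\ \sum_{k\in\mathcal K:\,e_k>0}\frac{I_{ji}(t-k,t)}{\pi_{ji}(k)}\big(G_j(e_k)-G_j(e_{2k})\big).\tag{8}$$

Recent data rarely arrive in time, so they receive a large weight when they do.

**Messages.** By (5), the contribution of one agent to (6) is described by $\mathcal O(p^2)$ numbers, called its *summary*. The *record* of agent $j$ contains a time stamp and its last two completed summaries. For each $k\in\mathcal K$, it also contains $G_j$ at the last two multiples of $k$ reached in the current block. A message holds the newest record that the sender has of every agent, which is $\mathcal O(n(p^2+p\log T))$ numbers.

**Algorithm 1** (agent $i$, block $b$)

1. Compute $q_b,\alpha_b,\mu_b,\Sigma_b,A_b$ from the summaries of blocks $b-2,b-4,\dots$. If one is missing, act arbitrarily from now on.
2. At each iteration $t$ of the block, draw $\chi_{i,t},v_{i,t},u_{i,t}$.
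   - If $\chi_{i,t}=1$, play $x_{i,t}=\mu_b+A_bv_{i,t}$, query $x_{i,t}+\delta A_bu_{i,t}$, and form (4)–(5) for $f_{i,t}$ and $c_{i,t}$.
   - If $\chi_{i,t}=0$, play $x_{i,t}=\mu_b-12\alpha_b\Sigma_b\tilde G_{i,t}$ and discard the feedback.
   - Update the local record, exchange messages along $\mathcal E_t$, and store the summaries received.

Discarding the feedback at corrected decisions keeps the estimates independent of the pattern. This is why the deliveries may be dependent across time.

Several ingredients are borrowed. The prior $\Pi$ is that of fixed share [16], and the exponentially growing dual variable follows [4]. Surrogates that use curvature to pay for exploration appear in [17], [18]. Condition (3) is the Lewis position [19], and (8) uses Horvitz–Thompson weights [20].

### B. Performance Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, with $SD\le T$. Put $L=\lfloor\Lambda^2/T_S\rfloor+1$ and $\Gamma=\sum_{k\in\mathcal K}k/\pi(k)$. Run Algorithm 1 with

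$$\kappa=2pS\log T,\quad\delta=\frac1{p^2T},\quad\gamma=\frac1{576p^4D},\quad\alpha=\min\Big\{\frac1{576p^4(\Gamma+D)},\sqrt{\frac\kappa{p^2LT}}\Big\}.\tag{9}$$

Then, for every agent $i$ and every admissible comparator, with absolute constants,

$$\mathbf E[\mathrm{Reg}_i]=\mathcal O\big(p^5S(\Lambda+D)\log^2T\big),\qquad\mathbf E[\mathrm{CCV}_i]=\mathcal O\big(np^5SD\log^2T\big).\tag{10}$$

*Proof.* See Appendix B.

If $SD>T$, then (10) holds for any algorithm.

**Theorem 2.** Fix a pattern satisfying Assumption 2 and any algorithm that communicates along it. The agents may see their whole local functions and send messages of any size. There is an instance satisfying Assumption 1 on which some agent has $\mathbf E[\mathrm{Reg}_i]\ge S\Lambda/(24n)$. There is another on which some agent has $\mathbf E[\mathrm{CCV}_i]\ge S\min\{D_0,T_S\}/4$.

*Proof.* See Appendix C.

**Remark 1.** Call the delays *light-tailed* if one can take $D=\tilde{\mathcal O}(D_0)$. This covers all independent and identically distributed graphs with $D_0<\infty$, since disjoint time windows give $\pi(rD_0)\ge1-2^{-r}$. For light-tailed delays, the minimax regret is $\tilde\Theta(S\Lambda)$ and the minimax violation is $\tilde\Theta(\min\{SD_0,T\})$. One algorithm attains both.

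We next apply these theorems to two schedules on a fixed strongly connected digraph of diameter $h$. Let $K$ be an integer with $\max\{S,2h\}\le K\le T$.

**Corollary 1.** Let $B=\lceil2hT/K\rceil$, and let $\omega$ be a common uniform element of $[B]$. Let all agents broadcast exactly when $(t+\omega)\bmod B<h$. Then each agent broadcasts at most $K$ times, and every agent can be guaranteed

$$\mathbf E[\mathrm{Reg}_i]=\tilde{\mathcal O}\big(\sqrt{ST}+ST/K\big),\qquad\mathbf E[\mathrm{CCV}_i]=\tilde{\mathcal O}(ST/K).$$

**Corollary 2.** At each iteration, let each agent broadcast independently with probability $K/T$. Alternatively, let each edge be present independently with that probability. In either case, the minimax violation of the worst agent is $\tilde\Theta(ST/K)$, and its minimax regret is

$$\tilde\Theta\Big(\sqrt{ST}+T\,(S/K)^{h/(2h-1)}\Big).$$

*Proof.* Both corollaries are proved in Appendix D.

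**Remark 2.** For $S=1$, random link failures cost only logarithmic factors in regret until the link probability falls to about $T^{-1/(2h)}$. When $h=1$, independent coins are as good as the common offset. When $h\ge2$ they are worse, because a fast delivery needs $h$ coincidences.

It remains to compare Corollary 1 with triggers that inspect the data.

**Theorem 3.** Consider any algorithm on a fixed graph in which the agents see their whole local functions and choose freely when and what to broadcast. Silence may convey information. Let $K$ be an integer with $S\le K\le T$.

(i) If agent 1 broadcasts at most $K$ times in expectation on every instance, then $\mathbf E[\mathrm{Reg}_2]=\Omega(\sqrt{ST}+ST/K)$ on some instance.

(ii) If the algorithm is also deterministic, then $\mathrm{Reg}_2\ge T/(48n\sqrt K)$ on some instance, against a fixed comparator.

*Proof.* See Appendix E.

**Remark 3.** Part (i) shows that no trigger improves the regret rate of Corollary 1. Part (ii) shows that a trigger cannot replace randomness. For violation, Corollary 1 is optimal among schedules satisfying Assumption 2. Indeed, averaging over $\lfloor T/k\rfloor$ disjoint windows gives $\pi(k)\le2kK/T$ for $k\le T$, so $D_0\ge T/(4K)$ and Theorem 2 applies. This argument does not cover triggers, which can announce a violated constraint at once.

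**Remark 4.** The upper bounds also hold for the network averages used in [1]. The regret lower bounds concern the worst agent and are not claimed for the average. We measure the comparator by its number of changes, whereas [1] uses its path-length. The dependence on $n$ and $p$ is not optimized. Algorithm 1 integrates against densities that need not be log-concave, and we do not claim that it is computationally efficient.

## IV. ILLUSTRATIVE EXAMPLE

The following direct calculation shows why a small correction is enough. Take $n=2$, $\mathbb X=[-\frac12,\frac12]$, $T=10^6$ and no constraints. Agent 2 has zero loss. Agent 1 has loss $\sigma_rx$ during the $r$th run of $1000$ iterations, with independent fair signs $\sigma_r$. It broadcasts once every $1000$ iterations.

If each broadcast falls at the end of a run, agent 2 never knows the current sign. Whatever it does, its expected regret is $250\,\mathbf E|\sum_{r\le1000}\sigma_r|\approx6306$.

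With a uniform offset, agent 2 knows the current sign for $499.5$ iterations per run on average. Suppose that it plays $-0.026\,\sigma_r$ in those iterations and $0$ otherwise. It gains $0.013\times499.5\times1000\approx6494$, which cancels the entire regret. Lemma 3 establishes the corresponding cancellation for arbitrary convex losses.

## V. CONCLUSIONS

We determined the minimax regret and constraint violation of stationary, data-independent communication patterns with light-tailed delays. Against an oblivious adversary, one random offset makes periodic broadcasting as good for regret as any event trigger. It remains open to obtain these rates efficiently, with sharp dependence on $n$ and $p$, or without knowing the delay distribution.

## APPENDIX

### A. Useful Lemmas

We omit the block index when only one block is involved.

**Lemma 1.** For every density $\rho$ on $\mathbb X$, some positive definite $A$ satisfies (3). Moreover,

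$$\mathbf E_\rho\|z\|=4p,\qquad\mu+2A\mathbb B^p\subseteq\mathbb X,\qquad\|A\|\le\tfrac14,\qquad\|A^{-1}\Sigma\|\le4p.$$

*Proof.* The map $P\mapsto\mathbf E_\rho\|P(y-\mu)\|$ is a norm on matrices. Hence $\mathbf E_\rho\|P(y-\mu)\|-4\log|\det P|$ attains its minimum over invertible $P$. By polar decomposition it has a positive definite minimizer, which is unique by strict convexity. Let $A=P^{-1}$ for this minimizer.

Differentiating along $(I+\epsilon C)P$ gives $\mathbf E_\rho[z^\top Cz/\|z\|]=4\operatorname{tr}C$ for every matrix $C$. This is (3), and its trace is $\mathbf E_\rho\|z\|=4p$.

For $\|a\|\le1$, the weight $\theta=\frac12(1+\langle a,z/\|z\|\rangle)$ lies in $[0,1]$. Therefore $\mu+2Aa=\mathbf E_\rho[\mu+\theta(y-\mu)]\in\mathbb X$. Comparing diameters gives $\|A\|\le1/4$. Finally, $A^{-1}\Sigma=\mathbf E_\rho[z(y-\mu)^\top]$ and $\|y-\mu\|\le1$. ∎

In particular, both points in (4) lie in $\mathbb X$. Writing $\lambda=1+\langle v,z/\|z\|\rangle\in[0,2]$, we have

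$$\hat s[\varphi](y)=\langle\hat\partial\varphi,\ \lambda(y-\mu)-4Av\rangle.\tag{11}$$

For $1$-Lipschitz $\varphi$, it follows from (3), (5) and (11) that, for every realization,

$$\|\hat\partial\varphi\|\le2p,\quad|\hat r|\le2\|\hat\partial\varphi\|,\quad|\hat s|\le3\|\hat\partial\varphi\|,\quad\mathbf E_\rho\hat s=0.\tag{12}$$

**Lemma 2.** Let $\varphi$ be convex and $1$-Lipschitz, and let $\mathbf E$ average over $(\chi,v,u)$. With $x=\mu+Av$, put $M(\varphi)=\mathbf E\varphi(x)$ and $J(\varphi)=\mathbf E\langle\nabla\varphi(x),Av\rangle$. Then $J\ge0$, and the following hold for $y\in\mathbb X$ and $\|w\|\le1/(p+2)$:

(a) $M+2J-\varphi(y)\le-\mathbf E\hat s(y)+3/T$.

(b) $\varphi(\mu+Aw)\le M+J+\langle\mathbf E\hat\partial\varphi,Aw\rangle+1/T$.

(c) $\mathbf E_\rho|\mathbf E\hat r|\le8J+2/T$.

(d) If $\varphi\ge0$, then $\varphi(\mu+Aw)\le2M$ and $\mathbf E\,\mathbf E_\rho|\hat s|\le12p^{5/2}(M+J)+3/T$.

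*Proof.* The gradient exists almost everywhere. Let $\partial^\circ=2p\chi\langle\nabla\varphi(x),u\rangle u$, whose mean given $v$ is $\nabla\varphi(x)$. By convexity, the quotient in (4) lies between the derivatives in direction $u$ at $x$ and at $x+\delta Au$.

Two unit balls with centers at distance $\delta$ share a ball of radius $1-\delta/2$. So, given $u$, the laws of $v$ and $v+\delta u$ are within total variation $p\delta/2$, and the means of the two derivatives differ by at most $p\delta$. Hence $\mathbf E\|\hat\partial\varphi-\partial^\circ\|\le p^2\delta=1/T$. Both $\hat r$ and $\hat s$ are linear in $\hat\partial\varphi$, with the norm bounds in (12). It therefore suffices to prove (a)–(d) with $\partial^\circ$ in place of $\hat\partial\varphi$ and without the terms in $1/T$.

Put $\tilde\varphi(v)=\varphi(\mu+Av)$ and $H=\mathbf E[v\nabla\tilde\varphi(v)^\top]$, so that $\operatorname{tr}H=J$. For a unit vector $a$, pair $v$ with its reflection in $a^\perp$. The derivative of $\tilde\varphi$ in direction $a$ is nondecreasing along each chord parallel to $a$, so $a^\top Ha\ge0$. Thus $J\ge0$. If $U$ is uniform on the unit sphere, the divergence theorem gives

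$$\mathbf E\nabla\tilde\varphi(v)=p\,\mathbf E[\tilde\varphi(U)U],\qquad\mathbf E\tilde\varphi(U)=M+J/p.\tag{13}$$

(a) By convexity,

$$\lambda\big(\varphi(x)-\varphi(y)\big)+(2-\lambda)\big(\varphi(x)-\varphi(\mu)\big)\le\langle\nabla\varphi(x),2Av-\lambda(y-\mu)\rangle.$$

Since $\mathbf E\lambda=1$, taking expectations and using (11) gives $2M-\varphi(y)-\varphi(\mu)\le-\mathbf E\hat s(y)-2J$. The claim follows from Jensen's inequality $\varphi(\mu)\le M$.

(b) The weight $1+p\langle U,w\rangle$ defines a probability measure on the sphere with mean $w$. By Jensen's inequality and (13),

$$\tilde\varphi(w)\le M+J/p+\langle\mathbf E\nabla\varphi(x),Aw\rangle.$$

(c) We have $\mathbf E\hat r=z^\top Hz/\|z\|-4J$. The first term is nonnegative, and its mean under $\rho$ is $4J$ by (3).

(d) The weight $1+(p+2)\langle v,w\rangle\in[0,2]$ defines a probability measure on the ball with mean $w$. Jensen's inequality gives the first claim.

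The variation of a nonnegative convex function on a chord is at most the sum of its endpoint values. Let $u_1,\dots,u_p$ be the eigenbasis. Integrating over the chords parallel to each $u_l$ gives

$$\mathbf E\|A\partial^\circ\|=\sum_l\mathbf E|\langle\nabla\tilde\varphi(v),u_l\rangle|\le p\,\mathbf E\Big[\tilde\varphi(U)\sum_l|\langle U,u_l\rangle|\Big]\le p^{3/2}(M+J).$$

By (11), $|\hat s|\le\|A\partial^\circ\|(2\|z\|+4)$, and $\mathbf E_\rho[2\|z\|+4]\le12p$. ∎

The next two lemmas concern the *ideal run*. In this run all summaries are supplied on time, while (8) still uses the actual pattern. Its estimates and block quantities are functions of the draws $(\chi,v,u)$ alone, so they are independent of the pattern.

Let $\mathbf E_b$ condition on the draws made before block $b$, and let $D_b\le D$ be the length of that block. Write $M_b^f,J_b^f$ for the sums of $M(f_t),J(f_t)$ over the block, and define $M_b^c,J_b^c$ likewise. Put $G(e)=\frac1n\sum_jG_j(e)$ and $\bar G_b=G(D_b)$.

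**Lemma 3.** If $\Gamma<\infty$, the corrected decisions can be computed from the records and lie in $\mathbb X$. For every agent $i$, with sums over block $b$,

$$\mathbf E_b\sum_tf_t(x_{i,t})\le M_b^f+\tfrac12J_b^f-3\alpha_b\mathbf E_b\|\bar G_b\|_{\Sigma_b}^2+\Big(48p^2L\alpha+\frac1T\Big)D_b,\tag{14}$$

$$\mathbf E_b\sum_tc_t(x_{i,t})\le\tfrac32M_b^c.\tag{15}$$

*Proof.* The definition of $e_k$ gives $0\le e_k-e_{2k}\le2k$ and $e_k>\tau-2k$. It also gives $e_k\le\tau-k$ when $e_k>0$.

The indicator in (8) equals $1$ exactly when the newest record of $j$ held by $i$ is dated $t-k$ or later. Such a record was written after $\tau'$ iterations of the block, where $\tau-k<\tau'\le\tau$. Then $\tau'-2k<e_k\le\tau'$ and $\tau'-4k<e_{2k}\le\tau'$. So the record contains $G_j(e_k)$, and it contains $G_j(e_{2k})$ unless $e_{2k}=0$.

Each difference in (8) has norm at most $4pk$, so $\|\tilde G_{i,t}\|\le4p\Gamma$. By Lemma 1 and (9), the corrected decision equals $\mu+Aw$ with

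$$\|w\|\le192p^2\Gamma\alpha\le\frac1{3p^2}\le\frac1{p+2}.$$

It therefore lies in $\mathbb X$, and Lemma 2(d) gives (15).

Given all the draws, each weight in (8) has mean $1$. The sum telescopes, so the conditional mean of $\tilde G_{i,t}$ is $G(e_L)$. Let $\xi_t=\frac1n\sum_j\hat\partial f_{j,t}$. Under $\mathbf E_b$, both $\xi_t$ and $\chi_{i,t}$ are independent of $\tilde G_{i,t}$ and $G(e_L)$. Applying Lemma 2(b) to each $f_{j,t}$ and averaging gives

$$\mathbf E_bf_t(x_{i,t})\le M(f_t)+\tfrac12J(f_t)+\tfrac1T-6\alpha_b\mathbf E_b\langle\xi_t,\Sigma G(e_L)\rangle.$$

Since $\|\xi_t\|\le2p$, $\|\Sigma\|\le1$ and $\tau-e_L\le2L-1$,

$$\|\bar G_b\|_\Sigma^2=\sum_t\big(2\langle\xi_t,\Sigma G(\tau)\rangle+\|\xi_t\|_\Sigma^2\big)\le2\sum_t\langle\xi_t,\Sigma G(e_L)\rangle+16p^2LD_b.$$

The last two displays imply (14). ∎

**Lemma 4.** Renumber the blocks of one parity as $1,\dots,N$. If $Q$ is a probability measure with $dQ/d\Pi\le e^\kappa$, then

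$$-\sum_b\mathbf E_Q\ell_b(Y_b)\le\frac{\kappa q_N}\gamma+\sum_b\alpha_b\mathbf E_{\rho_b}\ell_b^2.\tag{16}$$

Moreover,

$$\alpha_b\mathbf E_b\mathbf E_{\rho_b}\ell_b^2\le3\alpha_b\mathbf E_b\|\bar G_b\|_{\Sigma_b}^2+J_b^f+\frac{q_b}2(M_b^c+J_b^c)+\Big(48p^2\alpha+\frac{1+q_b}T\Big)D_b.\tag{17}$$

*Proof.* Let $\Phi_b(\eta)=\eta^{-1}\log\mathbf E_\Pi\exp(-\eta\sum_{a\le b}\ell_a(Y_a))$. It is nondecreasing in $\eta>0$ by the power mean inequality.

By (9) and (12), $|\alpha_b\ell_b|\le6pD(\alpha+\gamma)\le1$ and $\mathbf E_{\rho_b}\ell_b=0$. Since $e^{-x}\le1-x+x^2$ on $[-1,1]$,

$$\Phi_b(\alpha_b)-\Phi_{b-1}(\alpha_b)=\alpha_b^{-1}\log\mathbf E_{\rho_b}e^{-\alpha_b\ell_b}\le\alpha_b\mathbf E_{\rho_b}\ell_b^2.$$

The sequence $\alpha_b$ is nonincreasing, so $\Phi_N(\alpha_N)\le\sum_b\alpha_b\mathbf E_{\rho_b}\ell_b^2$. On the other hand, $\Pi\ge e^{-\kappa}Q$ and Jensen's inequality give $\Phi_N(\alpha_N)\ge-\kappa/\alpha_N-\sum_b\mathbf E_Q\ell_b(Y_b)$. This proves (16).

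Write $\ell_b=\langle\bar G_b,y-\mu\rangle+\hat R+q_b\hat C$, where $\hat R=\frac1n\sum_{j,t}\hat r[f_{j,t}]$ and $\hat C=\frac1n\sum_{j,t}\hat s[c_{j,t}]$. Since $\alpha_bq_b=\gamma$,

$$\alpha_b\mathbf E_\rho\ell_b^2\le3\alpha_b\|\bar G_b\|_\Sigma^2+3\alpha\mathbf E_\rho\hat R^2+3\gamma q_b\mathbf E_\rho\hat C^2.$$

For fixed $y$, $\hat R$ is a sum of $D_b$ conditionally independent terms bounded by $4p$. Hence $\mathbf E_b\hat R^2\le16p^2D_b+4pD|\mathbf E_b\hat R|$. Lemma 2(c) and $96pD\alpha\le1$ now give

$$3\alpha\mathbf E_b\mathbf E_\rho\hat R^2\le48p^2\alpha D_b+J_b^f+D_b/T.$$

Similarly, $\hat C^2\le6pD|\hat C|$. Lemma 2(d) and $216p^{7/2}D\gamma\le1/2$ give

$$3\gamma\mathbf E_b\mathbf E_\rho\hat C^2\le\tfrac12(M_b^c+J_b^c)+D_b/T.$$

Together these prove (17). ∎

### B. Proof of Theorem 1

**(i) Parameters.** Since $\Lambda^2\ge T_S$ and $T\le2ST_S$, we have $L\le2\Lambda^2/T_S$ and $\sqrt{SLT}\le2S\Lambda$.

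Every $k\in\mathcal K$ satisfies $k<D\le T_S$ and $\sqrt{kT_S}>\Lambda$. If $k\le D_0$, then (2) forces $k/\pi(k)\le k/\pi(k-1)\le\Lambda$. If $k>D_0$, then $k/\pi(k)\le2k$. Thus

$$\Gamma\le\Lambda\log_2(2T)+4D.\tag{18}$$

**(ii) Comparator.** Work in the ideal run with the blocks of one parity, renumbered $1,\dots,N$. Let $\bar y_b$ be the comparator at the first iteration of block $b$. Let $Q$ be the law of $Y_b=(1-1/T)\bar y_b+Z_b/T$, where $Z_b$ is uniform on $\mathbb X$ and is redrawn exactly when $\bar y_b$ changes.

Under $\Pi$, this set of redrawing times has probability at least $T^{-(S-1)}(1-1/T)^{T-1}\ge T^{-S}$. Each of the at most $S$ draws contributes a density ratio $T^p$. Hence $dQ/d\Pi\le T^{S(p+1)}\le e^\kappa$.

Let $d_b=\sum_t(\|y_t-\bar y_b\|+1/T)$, summed over block $b$. At most $S-1$ blocks contain a change, so $\sum_bd_b\le(S-1)D+1\le SD$. Lemma 2(a), Lipschitz continuity and $c_t(y_t)=0$ give

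$$-\mathbf E_b\mathbf E_Q\ell_b(Y_b)\ge M_b^f+2J_b^f-\sum_tf_t(y_t)+q_b(M_b^c+2J_b^c)-(1+q_b)\Big(d_b+\frac{3D_b}T\Big).\tag{19}$$

**(iii) Regret.** Let $\mathcal R$ be the expected regret of agent $i$ on these blocks. Substitute (17) and (19) into the expectation of (16), and add the expectations of (14). The terms in $\|\bar G_b\|_{\Sigma_b}^2$ cancel. Dropping nonnegative multiples of $J_b^f$ and $J_b^c$ from the left leaves

$$\mathcal R+\frac12\mathbf E\sum_bq_bM_b^c\le\frac\kappa\gamma\mathbf Eq_N+96p^2L\alpha T+\mathbf E\sum_b(1+q_b)\Big(d_b+\frac{5D_b}T\Big).$$

Since $1\le q_b\le q_{N+1}$, the last sum is at most $2(SD+5)q_{N+1}\le\kappa q_{N+1}/\gamma$. Since $\mathbf E_b\hat V_b=M_b^c$, the update (7) gives

$$\mathbf E\sum_bq_bM_b^c=\frac{6\kappa}\gamma(\mathbf Eq_{N+1}-q_1).$$

Consequently,

$$\mathcal R+\frac\kappa\gamma\mathbf Eq_{N+1}\le\frac{3\kappa}\alpha+96p^2L\alpha T.\tag{20}$$

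By (9), $\mathcal R\le1728p^4\kappa(\Gamma+D)+99p\sqrt{\kappa LT}$. Step (i) shows that this has the order stated in (10).

**(iv) Violation.** Divide (20) by $\kappa q_1/\gamma=\kappa/\alpha$ and use $\mathcal R\ge-T$. This gives $\mathbf Eq_{N+1}/q_1\le T+99$.

We have $\hat V_b\le2D\le6\kappa/\gamma$, and $\log(1+x)\ge x/2$ on $[0,1]$. By (7) and Jensen's inequality,

$$\mathbf E\sum_bM_b^c=\mathbf E\sum_b\hat V_b\le\frac{12\kappa}\gamma\,\mathbf E\log\frac{q_{N+1}}{q_1}\le\frac{12\kappa}\gamma\log(T+99).$$

Together with (15) and $\|[g_t]_+\|\le nc_t$, this bounds the violation on these blocks. Adding the two parities proves (10) for the ideal run.

**(v) Late summaries.** The actual run equals the ideal run if $I_{ji}(bD,(b+1)D)=1$ for all $i,j$ and all blocks $b$ in the original numbering. This fails with probability at most $n^2T(nT)^{-2}=1/T$. Failure adds at most $1$ to the expected regret and at most $n$ to the expected violation. ∎

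### C. Proof of Theorem 2

Projection onto a diameter of $\mathbb X$ gives a $1$-Lipschitz affine function $\psi$ with range $[-\frac12,\frac12]$ on $\mathbb X$. We use runs of random signs, as in [8], [10].

Take $S$ disjoint segments of $T_S$ iterations. In each, place $m$ runs of length $k$, where $mk\le T_S$. During run $r$, give one agent $j$ the loss $\sigma_r\psi$, with independent fair signs $\sigma_r$. All other functions are zero. The best comparator that is constant on each segment has expected loss $-Ska_m/(2n)$, where

$$a_m=\mathbf E|\sigma_1+\dots+\sigma_m|\ge\sqrt{m/2}$$

by Khintchine's inequality [21]. A lower bound on average over the signs holds for some fixed choice of signs.

**(i) Regret.** Let $k$ attain the maximum in (2). Let $j\ne i$ attain $\bar\pi=\pi(k-1)$, which is less than $1/2$. For a run starting at $s$, reversing its sign cannot change the decisions of agent $i$ during that run unless $I_{ji}(s,s+k-1)=1$. Thus $\mathbf E[\sigma_r\psi(x_{i,t})]\ge-\bar\pi/2$ throughout the run, and

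$$\mathbf E[\mathrm{Reg}_i]\ge\frac{Sk}{2n}(a_m-m\bar\pi).$$

Put $m^*=\min\{T_S/k,\,1/(8\bar\pi^2)\}$. If $m^*\ge1$, take $m=\lfloor m^*\rfloor$. Then

$$a_m-m\bar\pi\ge\sqrt{m/8}\ge\sqrt{m^*}/4\ge\Lambda/(12k).$$

Otherwise $\Lambda/k\le1/\bar\pi<3$, and $m=1$ gives $a_1-\bar\pi>1/2\ge\Lambda/(12k)$. Both cases yield $\mathbf E[\mathrm{Reg}_i]\ge S\Lambda/(24n)$.

**(ii) Violation.** Take $k=\min\{D_0,T_S\}$, $m=1$, and a pair with $\pi_{ji}(k-1)<1/2$. Set all losses to zero, and give agent $j$ the constraint $\frac12+\sigma_r\psi$ during run $r$. This function is nonnegative on $\mathbb X$ and vanishes somewhere, so an admissible sequence exists. By the preceding argument, each iteration of a run contributes at least $1/4$ to $\mathbf E[\mathrm{CCV}_i]$. ∎

### D. Proofs of Corollaries 1 and 2

**Corollary 1.** Each agent broadcasts at most $h\lceil T/B\rceil\le K/2+h\le K$ times. A full burst of $h$ iterations connects every pair. A window of $k\ge h$ iterations contains a full burst whenever one starts in its first $k-h+1$ iterations. Hence

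$$\pi(k)\ge\min\{1,(k-h+1)/B\},$$

and we may take $D=B+h\le2B$. In (2), the terms with $k\le2h$ are at most $\sqrt{2hT_S}$. The others are at most $\max\{k,kB/(k-h)\}\le2B$. Now apply (10). ∎

**Corollary 2.** Put $\beta=K/T$. In both models,

$$\big(1-e^{-\beta\lfloor k/h\rfloor}\big)^h\le\pi(k)\le(n\beta k)^h.\tag{21}$$

For the left inequality, split the window into $h$ parts and require the successive edges of a shortest path to appear in successive parts. For the right inequality, take a pair at distance $h$ and apply a union bound over the vertices and times of the first $h$ hops.

It follows that $D_0=\Theta(1/\beta)$ and that we may take $D=\tilde{\mathcal O}(1/\beta)$. Also $\beta T_S\ge1/2$, so $\min\{D_0,T_S\}=\Theta(1/\beta)$. Remark 1 gives the violation rate.

For $2h<k\le D_0$, (21) gives $k/\pi(k-1)=\mathcal O(k^{1-h}\beta^{-h})$. A minimum is at most a weighted geometric mean. With weights $\frac{2h-2}{2h-1}$ and $\frac1{2h-1}$,

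$$\min\{\sqrt{kT_S},\,k^{1-h}\beta^{-h}\}\le\Lambda^*:=T_S^{(h-1)/(2h-1)}\beta^{-h/(2h-1)}.$$

Hence $\Lambda=\mathcal O(\sqrt{T_S}+\Lambda^*)$.

Both terms of this minimum equal $\Lambda^*$ at $k^*=\beta^{-1}(\beta T_S)^{-1/(2h-1)}\le2/\beta$. If $k^*<1$, then $\Lambda^*\le\sqrt{T_S}\le\Lambda$. Otherwise, some integer $k=\Theta(k^*)$ lies in the range of (2), and the right inequality in (21) gives $\Lambda=\Omega(\Lambda^*)$. Therefore

$$S\Lambda=\Theta\big(\sqrt{ST}+T(S/K)^{h/(2h-1)}\big),$$

and Remark 1 gives the regret rate. ∎

### E. Proof of Theorem 3

**(i)** Use the losses of Appendix C with $j=1$. First take $k=1$ and $m=T_S$. Each decision is independent of the current sign, so $\mathbf E[\mathrm{Reg}_2]\ge\sqrt{ST}/(4n)$.

For general $k$, couple the two executions that differ only in $\sigma_r$. Agent 2 makes the same decisions during run $r$ unless agent 1 broadcasts during that run in at least one of the executions. Hence, for $t$ in run $r$,

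$$\mathbf E[\sigma_r\psi(x_{2,t})]\ge-\Pr(\text{agent 1 broadcasts during run }r).$$

These probabilities sum to at most $K$, so

$$\mathbf E[\mathrm{Reg}_2]\ge\frac kn\Big(\frac S2\sqrt{m/2}-K\Big).$$

Let $m=\lceil32K^2/S^2\rceil\le33K^2/S^2$. If $m\le T_S$, the choice $k=\lfloor T_S/m\rfloor$ gives $\mathbf E[\mathrm{Reg}_2]\ge kK/n\ge ST/(132nK)$. If $m>T_S$, then $ST/K\le\sqrt{66ST}$, and the first bound suffices.

**(ii)** If $K>T/3$, use the bound $\sqrt T/(4n)$ from (i). Otherwise put

$$k=\lfloor T/(3K)\rfloor,\qquad R=4k\sqrt K,\qquad\theta=\frac{k^2}{2R}=\frac R{32K}.$$

Agent 1 receives losses $\sigma_t\psi$ with $\sigma_t\in\{-1,0,1\}$, and all other functions are zero. The algorithm is deterministic, so we can construct the sequence beforehand by simulating it. Define

$$W_t=\sum_{s\le t}\sigma_s,\qquad\Psi_t=\sum_{s\le t}\sigma_s\psi(x_{2,s})+\frac{W_t^2}{2R}.$$

Against the best fixed decision,

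$$n\,\mathrm{Reg}_2=\Psi_T+\frac{|W_T|}2\Big(1-\frac{|W_T|}R\Big).\tag{22}$$

We proceed in stages. Suppose that a stage starts after iteration $s$. Let $x'_1,\dots,x'_k$ be the next decisions of agent 2 if agent 1 stays silent, and put

$$Z(l)=\sum_{r=1}^l\big(\psi(x'_r)+W_s/R\big).$$

Let $l^*$ be the first $l\le k$ with $|Z(l)|>\theta$, or $k$ if there is none. Choose $\sigma\in\{-1,1\}$ with $\sigma Z(l^*)\ge0$. Use this sign for $l^*$ iterations, but end the stage immediately after any iteration in which agent 1 broadcasts.

Agent 2 plays $x'_1,x'_2,\dots$ throughout the stage. So a stage of length $l$ changes $\Psi$ by $\sigma Z(l)+l^2/(2R)$. This is at least $\theta$ if $l=l^*$, and at least $-\theta$ if $l<l^*$. The second case occurs at most $K$ times.

Stop after $3K$ stages, or earlier if a stage ends with $|W|\ge R/2$. Use zero losses afterwards. The stages occupy at most $3Kk\le T$ iterations. Also $|W_T|\le R/2+k\le3R/4$, so the last term of (22) is nonnegative.

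If all $3K$ stages occur, then $\Psi_T\ge K\theta=R/32$. Otherwise, $\Psi_T\ge-R/32$ and the last term of (22) is at least $3R/32$. In both cases, since $k\ge T/(6K)$,

$$n\,\mathrm{Reg}_2\ge\frac R{32}\ge\frac T{48\sqrt K}.\qquad∎$$
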